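# The critical penalty growth factor of a proximal augmented Lagrangian method for sharp problems and its application in compressive sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal augmented Lagrangian method with indefinite proximal regularization (PALM-IPR) of Sun and Liu increases its penalty linearly. We ask how large a geometric growth factor $\rho$ its linearized form can tolerate and still find the solution of a linearly constrained convex program.

Suppose that the solution is unique, the problem is sharp with modulus $\sigma$ at a Lagrange multiplier, and the initial data satisfy a smallness condition. Let $\tau$ be the ratio of the proximal parameter to the penalty. For relaxation factors $\gamma\in[1,2)$ and $\tau\ge\max\{\|A\|^2,2\sigma^2/(2-\gamma)\}$, the largest admissible factor is exactly $\tau/(\tau-\sigma^2)$, and the error is $\mathcal O(\rho^{-k})$. Every larger factor fails on a linear program in three variables, for every initial penalty. This failure occurs for all $\gamma\in(0,2)$ and $\tau>\sigma^2$, so indefinite proximal terms do not prevent it.

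We then damp the multiplier and relax the proximal center. If the exact penalty function is sharp with condition number $\kappa$ and the initial penalty is small enough, every $\rho<(\kappa+1)/(\kappa-1)$ becomes admissible, even when the solution is not unique. No deterministic method based on matrix-vector products has a better dimension-free worst-case linear rate.

**MSC:** 90C25; 90C60

**Keywords:** proximal augmented Lagrangian method; penalty growth; sharpness; linear convergence; compressive sensing

## 1 Introduction

Let $f:\mathcal R^n\to\mathcal R\cup\{+\infty\}$ be closed, proper and convex, and let $A\in\mathcal R^{m\times n}$, $b\in\mathcal R^m$. We study

$$\min\{f(x)\mid Ax=b\},\tag{1}$$

whose solution set $X^*$ is assumed nonempty, with optimal value $f^*$. Two examples should be kept in mind:

- Compressive sensing, where $f(x)=\|x\|_1$ or $f(x)=\|x\|_1+\frac1{2\mu}\|x\|^2$.
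- Linear programming, where $f$ is a linear function plus the indicator of a polyhedron.

The proximal augmented Lagrangian method adds a term $\frac{\beta_k}{2}\|x-z^k\|_G^2$ to its primal subproblem. With $G=\tau I_n-A^\top A$, that subproblem is a single proximal step on $f$. For a constant penalty and relaxation factor $\gamma\in(0,2)$, He et al. [2] showed that $\tau>\frac{2+\gamma}4\|A\|^2$ suffices, so $G$ may be indefinite.

Sun and Liu [1] combined indefinite proximal terms with a penalty $\beta_k\approx k/2$, and ran the linearized form on compressive sensing problems. They close by treating the unbounded penalty as a drawback. This suggests the opposite question: *how fast can the penalty grow before the method loses the solution?*

Geometric growth $\beta_k=\beta_0\rho^k$ is common in practice [3, 4], but the general theory excludes it. Convergence from arbitrary starting points is known under $\sum_k\beta_k^{-1}=\infty$, and this condition is necessary for it when the subgradients are bounded [3, 5]. For basis pursuit, Yang et al. [4] proved that geometric growth leads to a *feasible* point. They found by experiment that $\rho=\min\{1+0.04m/n,\,1.02\}$ leads to the optimal one.

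When (1) is sharp, fast linear convergence is usually obtained by restarts [6–9]. These need $\mathcal O(\kappa\log(1/\varepsilon))$ iterations for a suitable condition number $\kappa$. In the notation of Section 2, the estimate behind WARPd [7, Theorem 2.1] reduces the error by about $2\kappa/k$ in $k$ steps. With the best restart length, this gives about $2e\kappa\log(1/\varepsilon)$ iterations. Geometric step sizes have long been used in subgradient methods for sharp functions [10], but I know of no threshold for geometric penalties in the linearized augmented Lagrangian method.

This paper gives two answers.

1. For a unique solution and suitably bounded initial data, linearized PALM-IPR tolerates $\rho-1$ of order $\sigma^2/\tau$ throughout the range of [2], where $\sigma$ is the sharpness modulus (Theorem 3.1). It does not tolerate $\rho>\tau/(\tau-\sigma^2)$ (Theorem 3.2). This threshold is exact for $\gamma\in[1,2)$ and $\tau\ge\max\{\|A\|^2,2\sigma^2/(2-\gamma)\}$. The range contains the values $\gamma=1.3$, $\tau=4\|A\|^2$ used in [1].
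2. With a damped multiplier and a small initial penalty, every $\rho<(\kappa+1)/(\kappa-1)$ is admissible (Theorem 4.1). The iteration count becomes at most $(1+o(1))\frac\kappa2\log(1/\varepsilon)$ without restarts. The leading constant in the precise count is optimal (Theorem 4.2).

Several tools are borrowed. Lemma 3.3 uses a multiplier of Zames–Falb type [11, 12]. Algorithm 4.1 combines penalty homotopy [13], over-relaxation [14] and Polyak's heavy-ball parameters [15]. Theorem 4.2 is a version of Nemirovsky's bound for linear equations [16].

Section 2 fixes the notation. Sections 3 and 4 treat the undamped and damped methods. Section 5 applies the results to compressive sensing, and Section 6 concludes.

## 2 Preliminaries

For a symmetric matrix $G$, definite or not, we write $\langle u,v\rangle_G=u^\top Gv$ and $\|u\|_G^2=\langle u,u\rangle_G$. We put $H=A^\top A$ and fix $L\ge\|A\|$. A *KKT multiplier* is a vector $\lambda^*$ with $-A^\top\lambda^*\in\partial f(x^*)$ for $x^*\in X^*$.

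**Definition 2.1** Let $M>0$ and $0<\sigma<L$. Problem (1) is *$(M,\sigma)$-sharp at $\bar\lambda\in\mathcal R^m$* if

$$\sigma\operatorname{dist}(x,X^*)\le\|Ax-b\|+\frac{f(x)-f^*+\langle\bar\lambda,Ax-b\rangle}{M},\qquad\forall x\in\mathcal R^n.\tag{2}$$

The condition number is $\kappa=L/\sigma$.

Sharpness at $0$ says that the exact penalty function $f+M\|A\cdot-b\|$ grows linearly away from $X^*$. This is the noiseless form of the assumption in [7]. By Hoffman's error bound, it holds for some $M$ and $\sigma$ whenever $f$ is polyhedral.

**Proposition 2.1** *If (1) is $(M,\sigma)$-sharp at $0$, then it has a KKT multiplier with $\|\lambda^*\|\le M$, and it is $(2M,\sigma/2)$-sharp at $\lambda^*$.*

*Proof* Each $x^*\in X^*$ minimizes $f+M\|A\cdot-b\|$, so the subdifferential sum rule provides $\lambda^*$. The second claim follows from $M\|Ax-b\|\le\langle\lambda^*,Ax-b\rangle+2M\|Ax-b\|$. □

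## 3 Linearized PALM-IPR and its critical growth factor

**Algorithm 3.1** (Linearized PALM-IPR with a geometric penalty)

Step 1. Choose $\beta_0>0$, $\rho>1$, $\gamma\in(0,2)$, $\tau>0$, $z^0$ and $\lambda^0$. Put $G=\tau I_n-H$ and $\beta_k=\beta_0\rho^k$.

Step 2. For $k=0,1,\dots$, compute

$$z^{k+1}=\arg\min_x\Big\{f(x)+\frac{\beta_k}2\Big\|Ax-b+\frac{\lambda^k}{\beta_k}\Big\|^2+\frac{\beta_k}2\|x-z^k\|_G^2\Big\},\tag{3}$$

$$\lambda^{k+1}=\lambda^k+\gamma\beta_k(Az^{k+1}-b).\tag{4}$$

**Remark 3.1** The method in [1] also forms averages $x^{k+1}=(1-\theta_k)x^k+\theta_kz^{k+1}$, which do not affect (3) or (4). We do not use the rate theorem of [1]. Its proof telescopes terms weighted by matrices $D_k$, and these matrices increase with $k$ in the linearized case.

**Assumption 3.1** We have $X^*=\{x^*\}$, and (1) is $(M,\sigma)$-sharp at a KKT multiplier $\lambda^*$. Moreover, $\alpha:=\min\{1,\tau/L^2\}>(2+\gamma)/4$.

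Put $\chi=(4\alpha-2-\gamma)/2\in(0,1)$. We consider two ranges of parameters:

- **(I)** $\rho\le1+\chi\sigma^2/\tau$.
- **(II)** $\gamma\in[1,2)$, $\ \tau\ge\max\{L^2,\,2\sigma^2/(2-\gamma)\}$ and $\rho\le\tau/(\tau-\sigma^2)$.

In both ranges $\rho\le2$. For (I), this follows from $\chi\le\alpha$ and $\sigma^2/\tau<1/\alpha$.

The analysis takes place in variables rescaled by the penalty. Let $\phi(x)=f(x)-f^*+\langle\lambda^*,Ax-b\rangle$, so that $\phi\ge0=\phi(x^*)$. With $\beta_{-1}=\beta_0/\rho$, set

$$Z_k=\beta_{k-1}(z^k-x^*),\qquad e_k=AZ_k,\qquad y_k=\lambda^k-\lambda^*.$$

For $k\ge1$, relations (3) and (4) become

$$y_k=y_{k-1}+\gamma e_k,\qquad g_k:=-A^\top(y_{k-1}+e_k)-G(Z_k-\rho Z_{k-1})\in\partial\phi(z^k).\tag{5}$$

The numbers $\phi_k=\beta_{k-1}\phi(z^k)$ and $\psi_k=\langle g_k,Z_k\rangle-\phi_k$ are nonnegative.

Write $G=D-(1-\alpha)H$ with $D=\tau I_n-\alpha H\succeq0$, and put $\bar G=D+(1-\alpha)H$. Since $\alpha>1/2$,

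$$|\langle u,v\rangle_G|\le\|u\|_{\bar G}\|v\|_{\bar G},\qquad \bar G\preceq\tau I_n,\qquad H\preceq2\tau I_n.\tag{6}$$

Finally, let $N_k=\|y_k\|^2+\|Z_k\|_{\bar G}^2$.

**Lemma 3.1** *Let Assumption 3.1 hold and $\rho\le2$. For $k\ge1$,*

$$-\langle g_k,Z_k\rangle=\frac{\|y_k\|^2-\|y_{k-1}\|^2}{2\gamma}+\frac{2-\gamma}2\|e_k\|^2+\langle Z_k-\rho Z_{k-1},Z_k\rangle_G,\tag{7}$$

$$\phi_k+\psi_k+\tau\|Z_k\|^2\le6N_{k-1}.\tag{8}$$

*Proof* Identity (7) follows from (5) by expanding $\|y_{k-1}+\gamma e_k\|^2$. Since $G+H=\tau I_n$, relations (5) and (6) also give

$$\phi_k+\psi_k+\tau\|Z_k\|^2=-\langle y_{k-1},e_k\rangle+\rho\langle Z_{k-1},Z_k\rangle_G\le\sqrt\tau\,\|Z_k\|\sqrt{6N_{k-1}}.$$

Hence $\sqrt\tau\|Z_k\|\le\sqrt{6N_{k-1}}$, and (8) follows. □

Each range has its own Lyapunov function. The first is elementary.

**Lemma 3.2** *Let Assumption 3.1 and (I) hold, and put $V_k=\frac1{2\gamma}\|y_k\|^2+\frac\rho2\|Z_k\|_{\bar G}^2$. Then $N_k\le4V_k$, and for $k\ge1$,*

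$$V_k\le V_{k-1}-\phi_k+\chi\big(\sigma^2\|Z_k\|^2-\|e_k\|^2\big).$$

*Proof* The first claim is clear. In (7), use $\langle g_k,Z_k\rangle\ge\phi_k$ and $2\langle Z_{k-1},Z_k\rangle_G\le\|Z_{k-1}\|_{\bar G}^2+\|Z_k\|_{\bar G}^2$. This yields

$$\begin{aligned}V_k-V_{k-1}+\phi_k&\le\rho\|Z_k\|_{\bar G}^2-\|Z_k\|_G^2-\tfrac{2-\gamma}2\|e_k\|^2\\&=(\rho-1)\tau\|Z_k\|^2-\big(\rho(2\alpha-1)-\tfrac\gamma2\big)\|e_k\|^2.\end{aligned}$$

Now $(\rho-1)\tau\le\chi\sigma^2$ and $\rho(2\alpha-1)-\gamma/2\ge\chi$. □

To reach the exact threshold, we must also compare consecutive subgradients. In range (II) we have $\alpha=1$ and $\bar G=G\succeq0$. Define

$$s=1-\frac1\rho,\quad \delta=\gamma-1,\quad \xi=2-\gamma s,\quad \eta=\frac1{4-2\gamma-\gamma s},\quad c=(2-\gamma)\Big(\frac12+\gamma\eta\Big).$$

Condition (II) gives $s\le\sigma^2/\tau\le(2-\gamma)/2$. Consequently,

$$\frac1{2(2-\gamma)}\le\eta\le\frac1{2-\gamma},\qquad c\le2,\qquad \eta(\rho-\delta)s\le1,\qquad 1-\delta^2-2\delta^2s\ge2-\gamma.\tag{9}$$

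The last bound follows from $1-\delta^2-\delta^2(1-\delta)=(1-\delta)(1+\delta-\delta^2)$.

**Lemma 3.3** *Let Assumption 3.1 and (II) hold. For $k\ge1$, put*

$$S_k=\frac{\eta\rho}2\Big(\|Z_{k-1}-(\xi-\delta)Z_k\|_G^2+(1-\delta^2-2\delta^2s)\|Z_k\|_G^2\Big),$$

$$V_k=\frac1{2\gamma}\|y_k\|^2+\eta\delta^2\|e_k\|^2+S_k+\eta(\rho-\delta)\psi_k.$$

*Then $N_k\le4V_k$, and for $k\ge2$,*

$$V_k\le V_{k-1}-\phi_k+c\rho\big(\sigma^2\|Z_k\|^2-\|e_k\|^2\big).$$

*Proof* The first claim follows from (9). For the second, we bound the quantity

$$\Xi=\langle g_k,Z_k\rangle+\eta\langle g_k-g_{k-1},Z_k-\delta Z_{k-1}\rangle$$

from below and then evaluate it exactly.

The two subgradient inequalities between $z^{k-1}$ and $z^k$ read

$$\langle g_{k-1},Z_k\rangle\le\phi_k+\rho\psi_{k-1},\qquad\langle g_k,Z_{k-1}\rangle\le\phi_{k-1}+\psi_k/\rho.$$

As $\delta\ge0$, they imply

$$\Xi\ge\phi_k+\psi_k+\eta(\rho-\delta)\Big(\frac{\psi_k}\rho-\psi_{k-1}\Big)\ge\phi_k+\eta(\rho-\delta)(\psi_k-\psi_{k-1}),\tag{10}$$

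where the last step uses $\eta(\rho-\delta)s\le1$.

On the other hand, (5) gives

$$g_{k-1}-g_k=A^\top(e_k+\delta e_{k-1})+G\big(Z_k-(1+\rho)Z_{k-1}+\rho Z_{k-2}\big).$$

Combining this with (7) and $c=\frac{2-\gamma}2+\eta(1-\delta^2)$, we obtain

$$-\Xi=\frac{\|y_k\|^2-\|y_{k-1}\|^2}{2\gamma}+\eta\delta^2\big(\|e_k\|^2-\|e_{k-1}\|^2\big)+c\|e_k\|^2+Q,\tag{11}$$

where

$$Q=\langle Z_k-\rho Z_{k-1},Z_k\rangle_G+\eta\big\langle Z_k-(1+\rho)Z_{k-1}+\rho Z_{k-2},\,Z_k-\delta Z_{k-1}\big\rangle_G.$$

The constants were chosen so that

$$Q=S_k-S_{k-1}+\frac{\eta\rho}2\|Z_k-\xi Z_{k-1}+Z_{k-2}\|_G^2-c(\rho-1)\|Z_k\|_G^2.\tag{12}$$

Indeed, after division by $\eta\rho$, both sides of (12) have the following coefficients.

| Term | Coefficient |
|---|---|
| $\langle Z_k,Z_k\rangle_G$ | $(1-s)(5-2\gamma-\gamma s)$ |
| $\langle Z_k,Z_{k-1}\rangle_G$ | $\gamma-5+2\gamma s$ |
| $\langle Z_k,Z_{k-2}\rangle_G$ | $1$ |
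| $\langle Z_{k-1},Z_{k-1}\rangle_G$ | $\delta(2-s)$ |
| $\langle Z_{k-1},Z_{k-2}\rangle_G$ | $-\delta$ |
| $\langle Z_{k-2},Z_{k-2}\rangle_G$ | $0$ |

Add (10) and (11), insert (12), and drop the square in (12). The result is

$$V_k-V_{k-1}+\phi_k\le c\big((\rho-1)\|Z_k\|_G^2-\|e_k\|^2\big)=c\rho\big(s\tau\|Z_k\|^2-\|e_k\|^2\big).$$

Since $s\tau\le\sigma^2$, the lemma follows. □

**Theorem 3.1** *Let Assumption 3.1 hold together with (I) or (II). Put*

$$E_k=\|\lambda^k-\lambda^*\|^2+\tau\beta_k^2\|z^k-x^*\|^2.$$

*There is a constant $K\ge4$, depending only on $\gamma$, such that*

$$E_0\le\frac{\tau M^2}{K\sigma^2}\tag{13}$$

*implies $E_k\le KE_0$ for all $k$. In that case $\|z^k-x^*\|$ and $|f(z^k)-f^*|$ are $\mathcal O(\rho^{-k})$.*

*Proof* Take $V_k$ from Lemma 3.2 or Lemma 3.3. We have $N_0\le E_0$ and $\tau\|Z_0\|^2\le E_0$. Therefore (5), (6), (8) and, in range (II), (9) give $V_1\le CE_0$, with $C\ge1$ depending only on $\gamma$. Set $K=1536C$.

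In both ranges, for $k\ge2$,

$$V_k\le V_{k-1}-\phi_k+c'\big(\sigma^2\|Z_k\|^2-\|e_k\|^2\big),\qquad0<c'\le4.$$

Sharpness gives $\phi_k\ge M(\sigma\|Z_k\|-\|e_k\|)$. Together with $\phi_k\ge0$, this yields

$$\sigma^2\|Z_k\|^2-\|e_k\|^2\le2\sigma\|Z_k\|\,\phi_k/M.$$

Thus $V_k\le V_{k-1}$ whenever $8\sigma\|Z_k\|\le M$.

Suppose that $V_{k-1}\le V_1$. By (8), $\phi_k+\tau\|Z_k\|^2\le24CE_0$, and then (13) gives $8\sigma\|Z_k\|\le M$. Hence $V_k\le V_1$ for all $k\ge1$ by induction, and

$$E_k=\|y_k\|^2+\rho^2\tau\|Z_k\|^2\le100CE_0.$$

Finally, $\beta_{k-1}(f(z^k)-f^*)=\phi_k-\langle\lambda^*,e_k\rangle$ is bounded. □

Condition (13) allows $\|\lambda^0-\lambda^*\|$ to be of order $\kappa M$. Its primal part is met by choosing $\beta_0$ small. In particular, no knowledge of $\lambda^*$ is needed in the following form of the result.

**Corollary 3.1** *Let $X^*=\{x^*\}$, let (1) be $(M,\sigma)$-sharp at $0$, and let $\alpha>(2+\gamma)/4$. If*

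$$\lambda^0=0,\qquad\sqrt\tau\beta_0\|z^0-x^*\|\le M,\qquad\rho\le1+\frac{\chi\sigma^2}{K\tau},$$

*then $\|z^k-x^*\|=\mathcal O(\rho^{-k})$.*

*Proof* By Proposition 2.1 and $K\ge4$, the problem is $(2M,\sigma/\sqrt K)$-sharp at some $\lambda^*$ with $\|\lambda^*\|\le M$. Since $\sigma^2<2\tau$, we have $E_0\le2M^2\le4\tau M^2/\sigma^2$. This is (13) for these constants, and (I) holds. □

We next show that the factor $\tau/(\tau-\sigma^2)$ cannot be exceeded.

**Theorem 3.2** *Let $\gamma\in(0,2)$, $M>0$, $0<\sigma<L$, $\tau>\sigma^2$ and $\rho>\tau/(\tau-\sigma^2)$. For every sufficiently small $\ell>0$, there is a linear program in three variables with the following properties.*

1. *We have $\|A\|=L$ and $X^*=\{0\}$.*
2. *The problem is $(M,\sigma)$-sharp both at $0$ and at a KKT multiplier of norm $\ell$.*
3. *For $\lambda^0=0$, every $\beta_0>0$ and every $z^0$ with $z_2^0\ge0$, Algorithm 3.1 satisfies $\liminf_kz_2^k>0$.*

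*Proof* Choose $a\in(\sigma,L)$ such that $h=a^2/\tau$ satisfies $\rho(1-h)>1$. Let $\ell$ satisfy $(1-\ell/M)a\ge\sigma$. For some $\epsilon>0$ fixed below, take

$$f(x)=Max_2-\ell ax_1\ \text{ if }x_2\ge\epsilon|x_1|,\qquad f(x)=+\infty\ \text{ otherwise},$$

with $Ax=(ax_1,Lx_3)$ and $b=0$.

Then $\lambda^*=(\ell,0)$ is a KKT multiplier, and $\phi(x)=Max_2$ on $\operatorname{dom}f$. For $\bar\lambda\in\{0,\lambda^*\}$ and $x\in\operatorname{dom}f$, the right side of (2) is at least

$$(1-\ell/M)\|Ax\|+ax_2\ge\sigma\|x\|.$$

This proves the first two claims.

The third coordinate evolves separately. The first two coordinates of $g_{k+1}\in\partial\phi(z^{k+1})$ have the form $(r_k,\,Ma-n_k)$, where $n_k\ge0$ and $|r_k|\le\epsilon n_k$. By (5),

$$z_2^{k+1}=z_2^k-\frac{Ma-n_k}{\tau\beta_k}.$$

Suppose that $\liminf_kz_2^k=0$. Step $j$ lowers $z_2$ by at most $Ma/(\tau\beta_j)$, so

$$0\le\beta_kz_2^k\le\frac{Ma\rho}{\tau(\rho-1)},\qquad n_k=Ma+\tau\beta_k(z_2^{k+1}-z_2^k)\le\frac{Ma\rho}{\rho-1}\qquad(k\ge0).\tag{14}$$

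Put $w_k=(\beta_kz_1^k,\ \lambda_1^k-\ell)^\top$. The first coordinate of (5) gives

$$w_{k+1}=Tw_k-\frac{r_k}\tau\begin{pmatrix}\rho\\\gamma a\end{pmatrix},\qquad T=\begin{pmatrix}\rho(1-h)&-\rho a/\tau\\\gamma a(1-h)&1-\gamma h\end{pmatrix}.\tag{15}$$

We have $\det T=\rho(1-h)>1$. The characteristic polynomial of $T$ equals $\gamma h>0$ at $1$, and it equals $2+2\rho(1-h)-\gamma h>0$ at $-1$. Hence both eigenvalues lie outside the closed unit disc.

The sequence $\{w_k\}$ is bounded. For its first entry, use (14) and $\epsilon|z_1^k|\le z_2^k$ for $k\ge1$. For its second entry, use the first row of (15). Solving (15) backward, we get

$$w_0=\frac1\tau\sum_{k\ge0}r_kT^{-k-1}\begin{pmatrix}\rho\\\gamma a\end{pmatrix}.$$

By (14), $\|w_0\|\le C'\epsilon$, where $C'$ does not depend on $\epsilon$, $\beta_0$ or $z^0$. But $\|w_0\|\ge\ell$. Choosing $\epsilon<\ell/C'$ gives a contradiction. □

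**Remark 3.2** In Theorem 3.2, $E_0$ can be made arbitrarily small. Thus, for $\gamma$ and $\tau$ as in (II), the factor $\tau/(\tau-\sigma^2)$ is exactly the largest one that is admissible under (13). Averaging as in Remark 3.1 with $\sum_k\theta_k=\infty$ does not repair the failure, because then $\liminf_kx_2^k>0$ as well.

**Remark 3.3** At the critical factor, Theorem 3.1 gives the rate $1-\sigma^2/\tau$. With a constant penalty, the iteration matrix for the scalar problem $f=0$, $A=\sigma$ has determinant $1-\sigma^2/\tau$. Its rate is therefore no better than $(1-\sigma^2/\tau)^{1/2}$; compare the local rate in [17]. So critical growth at least doubles the worst-case decay exponent.

## 4 A damped method and its optimal convergence rate

The failure in Theorem 3.2 comes from an oscillation that decays more slowly than $1/\beta_k$. Damping the multiplier removes this obstacle. In this section $X^*$ need not be a singleton, and $G=L^2I_n-H\succeq0$. We write

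$$q=\frac1\rho,\qquad\omega=\frac{1-q}{1+q},\qquad B_k=\frac{q\beta_k}{1-q},\qquad F=f-f^*.$$

Note that $\rho<(\kappa+1)/(\kappa-1)$ is equivalent to $\kappa\omega<1$.

**Algorithm 4.1** (Damped linearized method)

Step 1. Choose $\beta_0>0$, $\rho>1$ and $\hat z\in\mathcal R^n$. Put $\beta_k=\beta_0\rho^k$ and $\gamma=1+q$. Set

$$x^0=v^0=\arg\min_x\Big\{(1-\omega)f(x)+\frac{B_0}2\|Ax-b\|^2+\frac{B_0}2\|x-\hat z\|_G^2\Big\},\qquad\lambda^0=B_0(Ax^0-b).$$

Step 2. For $k=0,1,\dots$, compute

$$\begin{aligned}z^{k+1}&=\arg\min_x\Big\{f(x)+\frac{\beta_k}2\Big\|Ax-b+\frac{\lambda^k}{\beta_k}\Big\|^2+\frac{\beta_k}2\|x-v^k\|_G^2\Big\},\\ v^{k+1}&=v^k+\gamma(z^{k+1}-v^k),\\ \lambda^{k+1}&=q\lambda^k+\gamma\beta_k(Az^{k+1}-b),\\ x^{k+1}&=q^2x^k+(1-q^2)z^{k+1}.\end{aligned}$$

Each iteration needs one proximal step, one product with $A$ and one with $A^\top$.

Let $R>0$ satisfy $\operatorname{dist}(\hat z,X^*)\le R$. Comparing $x^0$ with the projection of $\hat z$ onto $X^*$ in Step 1 gives

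$$\Delta:=B_0^2\|Ax^0-b\|^2+2(1-\omega)B_0F(x^0)\le B_0^2L^2R^2.\tag{16}$$

For an arbitrary $x^*\in X^*$, define

$$p_k=B_k(x^k-x^*),\qquad d_k=\omega B_k(2v^k-x^k-x^*),\qquad J=H-\omega^2L^2I_n.$$

The matrix $J$ may be indefinite, and $J=(1-\omega^2)H-\omega^2G$.

**Lemma 4.1** *For every $x^*\in X^*$ and $k\ge0$, we have $d_{k+1}+d_k=p_{k+1}-p_k$ and*

$$\Phi_k:=\|p_k\|_J^2+\|d_k\|_G^2+2(1-\omega)B_kF(x^k)\le\Delta.$$

*Proof* Put $\zeta=\beta_k(z^{k+1}-x^*)$ and $u_k=\beta_k(v^k-x^*)$. Step 2 gives

$$p_{k+1}=qp_k+(1+q)\zeta,\qquad(1-\omega)(u_{k+1}+u_k)=2\zeta,\qquad d_k=(1-\omega)u_k-\omega p_k.$$

In particular, $\lambda^k=Ap_k$ by induction. Using $(1+q)(1+\omega)=2$, we find

$$d_{k+1}+d_k=p_{k+1}-p_k,\qquad d_{k+1}-d_k=(1+q)\big(\zeta-(1-\omega^2)u_k+\omega^2p_k\big).$$

The optimality condition for $z^{k+1}$ says that

$$g:=-H(p_k+\zeta)-G(\zeta-u_k)\in\partial f(z^{k+1}).$$

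Since $p_{k+1}+p_k=(1+q)(p_k+\zeta)$, it follows that

$$J(p_{k+1}+p_k)+G(d_{k+1}-d_k)=-2(1-\omega)g.$$

Taking the inner product with $p_{k+1}-p_k=d_{k+1}+d_k$ gives

$$\|p_{k+1}\|_J^2+\|d_{k+1}\|_G^2-\|p_k\|_J^2-\|d_k\|_G^2=-2(1-\omega)\langle g,p_{k+1}-p_k\rangle.$$

Moreover, $p_{k+1}-p_k=\beta_k(z^{k+1}-x^*)+q\beta_k(z^{k+1}-x^k)$. Convexity then yields

$$\langle g,p_{k+1}-p_k\rangle\ge(1+q)\beta_kF(z^{k+1})-q\beta_kF(x^k)\ge B_{k+1}F(x^{k+1})-B_kF(x^k).$$

So $\Phi_k$ is nonincreasing. Finally, $d_0=\omega p_0$, whence

$$\Phi_0=(1-\omega^2)\|Ap_0\|^2+2(1-\omega)B_0F(x^0)\le\Delta.\qquad\square$$

The function $\Phi_k$ is not coercive, so its bound must be turned into a barrier. For this purpose we extend the bound to the points between consecutive iterates.

**Lemma 4.2** *For $\vartheta\in[0,1]$, let*

$$B=(1-\vartheta)B_k+\vartheta B_{k+1},\qquad x=\frac{(1-\vartheta)B_kx^k+\vartheta B_{k+1}x^{k+1}}B.$$

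*For every $x^*\in X^*$,*

$$\|B(x-x^*)\|_J^2+2(1-\omega)BF(x)+\vartheta(1-\vartheta)(1-\omega^2)L^2\|p_{k+1}-p_k\|^2\le\Delta.\tag{17}$$

*Proof* Since $B(x-x^*)=(1-\vartheta)p_k+\vartheta p_{k+1}$,

$$\|B(x-x^*)\|_J^2+\vartheta(1-\vartheta)\|p_{k+1}-p_k\|_J^2=(1-\vartheta)\|p_k\|_J^2+\vartheta\|p_{k+1}\|_J^2.$$

As $G\succeq0$ and $p_{k+1}-p_k=d_{k+1}+d_k$,

$$\vartheta(1-\vartheta)\|p_{k+1}-p_k\|_G^2\le(1-\vartheta)\|d_k\|_G^2+\vartheta\|d_{k+1}\|_G^2.$$

Add these relations, and use $J+G=(1-\omega^2)L^2I_n$ and the convexity of $F$. The left side of (17) is then at most $(1-\vartheta)\Phi_k+\vartheta\Phi_{k+1}\le\Delta$. □

**Theorem 4.1** *Let (1) be $(M,\sigma)$-sharp at $0$, and let $1<\rho<(\kappa+1)/(\kappa-1)$. Put $\hat M=(1-\omega)M$, and choose $\beta_0$ so small that*

$$B_0LR<\hat M\sqrt{(\kappa\omega)^{-2}-1}.\tag{18}$$

*Then*

$$\sigma\operatorname{dist}(x^k,X^*)\le\|Ax^k-b\|+\frac{f(x^k)-f^*}M\le\frac{\hat M}{\kappa^2\omega^2B_0}\,\rho^{-k},\tag{19}$$

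*and $x^k$ converges to a point of $X^*$ at the rate $\mathcal O(\rho^{-k})$.*

*Proof* Consider the continuous path $(B,x)$ formed by the segments of Lemma 4.2. Along it, put

$$t=B\operatorname{dist}(x,X^*),\qquad\Gamma=B\big(\|Ax-b\|+F(x)/M\big).$$

Sharpness gives $\Gamma\ge\sigma t$. At each point of the path, apply (17) with $x^*$ the projection of $x$ onto $X^*$. Using $B^2\|Ax-b\|^2\ge2\hat MB\|Ax-b\|-\hat M^2$, and then (16) and (18), we obtain

$$2\hat M\Gamma-\omega^2L^2t^2\le\Delta+\hat M^2<\frac{\hat M^2}{\kappa^2\omega^2}.\tag{20}$$

Let $t_*=\hat M\sigma/(\omega L)^2$. If $t=t_*$, the left side of (20) is at least

$$2\hat M\sigma t_*-\omega^2L^2t_*^2=\frac{\hat M^2}{\kappa^2\omega^2}.$$

So the path never meets $t=t_*$. At its starting point, the definition of $\Delta$ gives

$$2\hat M\sigma t\le2\hat M\Gamma\le\Delta+\hat M^2<\hat M\sigma t_*.$$

By continuity, $t<t_*$ on the whole path. Substituting this into (20) gives $\Gamma<\hat M/(\kappa\omega)^2$, which proves (19).

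For the last claim, take $\vartheta=1/2$, again with $x^*$ the projection of $x$. Since $\Gamma\ge0$ and $t<t_*$, inequality (17) bounds $\|p_{k+1}-p_k\|$ uniformly in $k$. Furthermore,

$$p_{k+1}-p_k=(B_{k+1}-B_k)(x-x^*)+\frac{2B_kB_{k+1}}{B_k+B_{k+1}}(x^{k+1}-x^k),$$

and the first term on the right has norm $2\omega t<2\omega t_*$. Thus $\|x^{k+1}-x^k\|=\mathcal O(\rho^{-k})$. The limit lies in $X^*$ by (19). □

**Corollary 4.1** *In Theorem 4.1, let $B_0LR$ equal half the right side of (18). Then*

$$\operatorname{dist}(x^k,X^*)\le\frac{2R}{\omega\sqrt{1-\kappa^2\omega^2}}\,\rho^{-k}.$$

*For fixed $\kappa$ and a suitable choice of $\rho$, the accuracy $\varepsilon R$ is therefore reached within*

$$(1+o(1))\frac{\log(1/\varepsilon)}{\log\frac{\kappa+1}{\kappa-1}}\le(1+o(1))\frac\kappa2\log\frac1\varepsilon\qquad(\varepsilon\to0)\tag{21}$$

*iterations, uniformly over the problems and the dimensions.*

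*Proof* Substitute the value of $B_0$ into (19). Then let $\rho$ increase to $(\kappa+1)/(\kappa-1)$ sufficiently slowly as $\varepsilon\to0$. □

The first expression in (21) is optimal. We include the classical argument for linear equations [16] in the form needed here.

**Theorem 4.2** *Let $N\ge1$ and $q_*=(\kappa-1)/(\kappa+1)$. Consider a deterministic method that knows $f$ and $b$, and accesses $A$ only through at most $N$ products with $A^\top$ and at most $N+1$ products with $A$. There is an instance with $m=n=3N+2$, $\|A\|\le L$ and $\operatorname{dist}(0,X^*)=R$, which is $(M,\sigma)$-sharp at $0$, on which its output $\hat x$ satisfies*

$$\operatorname{dist}(\hat x,X^*)\ge Rq_*^N/\sqrt2.$$

*Proof* Let $f=0$ and $a=(L+\sigma)/2$. For orthonormal families $\{u_j\}_{j=1}^{2N}$ and $\{v_j\}_{j=1}^{2N}$, put

$$A=a\sum_{j=1}^{2N}u_jv_j^\top-aq_*\sum_{j=1}^{2N-1}u_{j+1}v_j^\top,\qquad b=a\nu u_1.$$

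The nonzero singular values of $A$ lie in $[a(1-q_*),a(1+q_*)]=[\sigma,L]$, so (2) holds. The least-norm solution is $\nu\sum_jq_*^{j-1}v_j$. Choose $\nu$ so that its norm is $R$.

Fix $u_1$ in advance, and choose $v_i$ and $u_{i+1}$ when the $i$th product with $A^\top$ is requested. Take each new $v_j$ orthogonal to all vectors submitted to $A$ so far, and each new $u_j$ orthogonal to all vectors submitted to $A^\top$ so far. Every answer then depends only on vectors already chosen.

At the end, choose the remaining vectors by the same rule, with the remaining $v_j$ also orthogonal to $\hat x$. The dimension is large enough for these choices. We obtain

$$\operatorname{dist}(\hat x,X^*)^2\ge\nu^2\sum_{j=N+1}^{2N}q_*^{2(j-1)}=\frac{R^2q_*^{2N}}{1+q_*^{2N}}\ge\frac{R^2q_*^{2N}}2.\qquad\square$$

Thus, at the level of the linear rate, a sharp problem with an arbitrary convex objective is no harder than a linear system with the same condition number.

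## 5 Application in compressive sensing

Let $f$ be a finite convex function, such as either compressive sensing objective in Section 1, and fix a signal $x^\natural$. As in [1], we orthonormalize the rows of a standard Gaussian matrix $\bar A\in\mathcal R^{m\times n}$, $m\le n$. Thus

$$A=(\bar A\bar A^\top)^{-1/2}\bar A,\qquad b=Ax^\natural,\qquad L=1.$$

For $\nu>0$ and a standard Gaussian vector $h\in\mathcal R^n$, put

$$m_\nu=\mathbb E\operatorname{dist}^2\big(h,\nu\,\partial f(x^\natural)\big).$$

For $f=\|\cdot\|_1$, the minimum of $m_\nu$ over $\nu$ is the standard estimate of the phase transition [18]. The following sharpness bound is a routine use of Gordon's inequality.

**Proposition 5.1** *Let $t>0$ satisfy $\sqrt{m-1}>\sqrt{m_\nu}+t$. With probability at least $1-3e^{-t^2/4}$, we have $X^*=\{x^\natural\}$, and (1) is $(M,\sigma)$-sharp at $0$ with*

$$M=\frac{\sqrt n+\sqrt m+t}\nu,\qquad\sigma=\frac{\sqrt{m-1}-\sqrt{m_\nu}-t}{\sqrt n+\sqrt m+t}.$$

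*Proof* Let $\pi$ be the support function of $\nu\partial f(x^\natural)$, and let $h'\in\mathcal R^m$ be standard Gaussian and independent of $h$. Gordon's inequality in the form [19, Theorem 3(i)], applied on the two unit spheres, states that for every real $r$,

$$\mathbb P\Big(\min_{\|w\|=1}\{\|\bar Aw\|+\pi(w)\}<r\Big)\le2\,\mathbb P\Big(\|h'\|+\min_{\|w\|=1}\{\langle h,w\rangle+\pi(w)\}\le r\Big).$$

The random variable on the right is at least $\|h'\|-\operatorname{dist}(-h,\nu\partial f(x^\natural))$. This lower bound is $\sqrt2$-Lipschitz in $(h,h')$, and its mean is at least $\sqrt{m-1}-\sqrt{m_\nu}$. For $r=\sqrt{m-1}-\sqrt{m_\nu}-t$, Gaussian concentration therefore bounds the right side by $2e^{-t^2/4}$.

Also, $\|\bar A\|\le\sqrt n+\sqrt m+t$ except with probability $e^{-t^2/2}$. Outside these two events, every $w=x-x^\natural$ satisfies

$$r\|w\|\le\pi(w)+\|\bar Aw\|\le\nu\big(f(x)-f(x^\natural)\big)+(\sqrt n+\sqrt m+t)\|Ax-b\|.$$

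Both claims follow. □

Suppose that $m\ge(1+\epsilon)m_\nu$ for a fixed $\epsilon>0$ and that $m$ is large. Taking $t$ to be a small multiple of $\sqrt m$ makes $\sigma^2$ of order $m/n$. Two consequences hold with high probability when $\beta_0$ is small enough.

- For fixed $\gamma$ and $\tau>(2+\gamma)/4$, Algorithm 3.1 with $\lambda^0=0$ recovers $x^\natural$ exactly when $\rho-1$ is a small enough multiple of $m/n$ (Corollary 3.1). The case $\gamma=\tau=1$, $f=\|\cdot\|_1$ is the algorithm of [4]. This supports the scaling of their empirical rule, although it does not certify the constant $0.04$.
- Algorithm 4.1 admits $\rho-1$ of order $\sqrt{m/n}$, and its error is $\mathcal O(\rho^{-k})$. For comparison, the projected gradient rate proved down to the phase transition in [20, Theorem 2.3] is $1-\Theta(m/n)$.

## 6 Conclusions

On sharp problems with suitable initial data, the penalty of the linearized augmented Lagrangian method can grow geometrically, and the error decays like its reciprocal. In range (II), the undamped method has the critical factor $\tau/(\tau-\sigma^2)$. Damping admits every factor below $(\kappa+1)/(\kappa-1)$, which gives the optimal worst-case linear rate.

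The results have limits. Theorem 3.1 assumes a unique solution. For $\gamma<1$ or indefinite $G$, the sufficient bound (I) and the counterexample agree only up to a factor in $\rho-1$ depending on $\gamma$ and $\alpha$, when $\sigma^2\le\tau/2$. Choosing $\rho$ and $\beta_0$ requires estimates of $\sigma$, $M$ and the initial distance. Noisy data and unknown constants, which the restart schemes of [7, 8] handle, are not treated here.
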